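# The Best Rejection Constant for Non-Overlapping Rectangles of Equal Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ahrens algorithm covers the region below a monotone density with vertical strips of equal area, and the ziggurat uses horizontal ones. We ask whether some other arrangement of $N$ non-overlapping axis-parallel rectangles of equal area does better. For the linear density vanishing at the right endpoint none does: Ahrens' strips are exactly optimal for every $N$. For continuous, strictly decreasing densities that vanish at the right endpoint and are regular in a power-law sense, the best rejection constant is $1+(\kappa+o(1))\log N/N$ with an explicit $\kappa\in[0,1/4]$. Reaching it can require strips of both directions. For the normal and exponential densities, with a tail of at most one rectangle's area left uncovered, the ziggurat is optimal to this order. Over all monotone densities on $[0,1]$ with a fixed upper bound $B\ge2$, the worst case is $1+(1/4+o(1))\log N/N$.

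AMS Subject Classification: 65C10, 52C15

## 1 Introduction

A rejection algorithm is particularly simple when its hat consists of rectangles of equal area, because one uniform integer then selects the rectangle. Ahrens [1] uses vertical strips, the ziggurat [8, 5] uses horizontal strips, and Fulger and Germano [3] use congruent tiles. Hörmann [4] bounded the rejection constant of the Ahrens algorithm by $1+(1+o(1))\log N/N$ for bounded monotone densities on a bounded interval. The logarithm disappears if the density is positive at the right endpoint, or if strips of unequal area are allowed [2, Chapter VIII.2].

These works study particular arrangements. We ask for the best arrangement, and in particular whether it can avoid the logarithm. We know of no earlier lower bound for this problem.

Let $f$ be a bounded non-increasing quasi-density on $[a,b]$, that is, a density up to a constant factor. Let $G$ be the region below its graph and $A_f$ the area of $G$. A *$c$-layout* is a family of $N$ closed axis-parallel rectangles that cover $G$, have disjoint interiors, and have area at most $c$ each. The generator picks a rectangle with probability $1/N$, picks a uniform point in it, and accepts if the point lies in $G$. A rectangle of area less than $c$ is charged in full, its missing fraction being always rejected. The rejection constant is therefore $Nc/A_f$, and we write $\alpha_N(f)$ for its infimum over all layouts with $N$ rectangles.

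The *waste* of a layout is
$$w=N-\frac{A_f}{c}=\sum_R\Bigl(1-\frac{\operatorname{area}(R\cap G)}{c}\Bigr).\tag{1}$$
Idle rectangles can always be added. So an upper or lower bound $(\kappa+o(1))\log(1/c)$ for the least waste as $c\to0$ gives the corresponding bound $1+(\kappa+o(1))\log N/N$ for $\alpha_N(f)$.

Ahrens' strips are $[p_i,p_{i+1}]\times[0,f(p_i)]$, where $p_0=a$ and $p_{i+1}=p_i+c/f(p_i)$ until $p_N\ge b$. Exchanging the axes gives the ziggurat. We shall use the following known bounds for strips of either direction.

**Theorem 1** (Hörmann [4]). *The waste of Ahrens' strips is at most $\log(f(a)/f(b))+1$, and also at most $\log^+(f(a)(b-a)/c)+2$.*

*Proof.* For $i<N$, strip $i$ contributes at most $1-f(p_i)/f(p_{i-1})\le\log(f(p_{i-1})/f(p_i))$ to (1), and no strip contributes more than 1. For the first bound, sum over $i\le N-1$. For the second, sum over $i\le N-2$ and use $f(p_{N-2})\ge c/(b-a)$. ∎

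## 2 A lower bound for all layouts

In this section and the next, $f$ is absolutely continuous and strictly decreasing, with $f(b)=0$. Put $\sigma=\sqrt{-f'}$. An interval $I=[u,v]$ determines a curved triangle
$$\Delta(I)=\{(x,y):x\in I,\ f(v)\le y\le f(x)\}.$$
We define
$$T(I)=\int_I(x-u)\sigma^2dx,\qquad \rho(I)=\int_I(v-x)\sigma^2dx,\qquad S(I)=\int_I\sigma\,dx.$$
Here $T(I)$ is the area of $\Delta(I)$, and $\rho(I)$ is the remaining area of its bounding box. The length $S$ is familiar from optimal knot placement for step functions. By the Cauchy–Schwarz inequality, $S(I)^2$ is at most the area of the bounding box.

**Lemma 2.** *For every $c$-layout there is a partition of $[a,b]$ into intervals $I_1,\dots,I_m$, not necessarily numbered from left to right, such that $S(I_j)^2\le c$ and*
$$cw\ \ge\ kc-T_k+\sum_{j>k}\rho(I_j)\qquad(0\le k\le m).\tag{2}$$
*Here $T_k$ is the sum of $T$ over the connected components of $I_1\cup\dots\cup I_k$.*

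*Proof.* Clip the rectangles to $[a,b]\times[0,f(a)]$ and use coordinates $(x,x')$ with $y=f(x')$. Then $G$ becomes $\{x\le x'\}$, and each rectangle becomes a product $X\times X'$. The non-degenerate intervals among the sets $X\cap X'$ partition $[a,b]$.

Let $I=X\cap X'=[u,v]$ be one of them. Its rectangle contains the bounding box of $\Delta(I)$. Hence $S(I)^2\le c$, and the rectangle has area at least $\rho(I)$ outside $G$. Call $[l,r]=[\min X,\max X']$ the *span* of $I$. The rectangle contains $[l,v]\times[u,r]$, and its part in $G$ lies in $\Delta([l,r])$.

Say that $I$ *points to* another interval of the partition if the span of $I$ meets the interior of that interval. Two intervals cannot point to each other. Indeed, if $[u,v]$ and $[u',v']$ with $v\le u'$ did so, then $(v-\epsilon,u'+\epsilon)$ would be interior to both rectangles for small $\epsilon>0$.

It follows that every non-empty subfamily has a member that points to no other member. Take the leftmost member that does not point to its right neighbour in the subfamily; the rightmost member qualifies. Its left neighbour, if there is one, points to it. So it points to neither neighbour, and since its span is an interval, it points to no other member.

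Remove such members one at a time, and number them in order of removal. The span of $I_j$ then lies in $I_1\cup\dots\cup I_j$. So the first $k$ rectangles together cover at most area $T_k$ of $G$, and (2) follows from (1). ∎

The pointing relation is an interval catch digraph in the sense of [7], and we claim no novelty for its acyclicity. What matters here is the area constraint (2) that it yields.

Define $t_0=0$ and $t_n>0$ by $t_n-1/t_n=t_{n-1}$. The increments $e_n=t_n-t_{n-1}=1/t_n$ decrease. Since $t_n^2-t_{n-1}^2=2-e_n^2$, we have
$$n-\tfrac12t_n^2=\tfrac12\sum_{j\le n}e_j^2.\tag{3}$$

**Theorem 3.** *Let $f$ also be convex, and put $S=S([a,b])$. If $t_n\le S/\sqrt c$, then every $c$-layout has $w\ge n-t_n^2/2$. In particular,*
$$w\ge\tfrac14\log\frac{S^2}{2c}.$$

*Proof.* As $\sigma$ is non-increasing, $(x-u)\sigma(x)\le S([u,x])$ and $(v-x)\sigma(x)\ge S([x,v])$. Multiplying by $\sigma(x)$ and integrating gives
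$$T(I)\le\tfrac12S(I)^2\le\rho(I).\tag{4}$$

Scale $f$ so that $c=1$. Put $s_j=S(I_j)$, with $s_j=0$ for $j>m$, and $D_k=s_1+\dots+s_k$. Let $k$ be the largest index in $\{0,\dots,\min(m,n)\}$ with $D_k\le t_k$. For $k<l\le n$ we have $D_l\ge t_l$, so $\sum_{k<j\le l}(s_j-e_j)\ge0$. As the $e_j$ decrease, summation by parts gives
$$\sum_{k<j\le n}(s_j^2-e_j^2)\ge2\sum_{k<j\le n}e_j(s_j-e_j)\ge0.$$
By (4), $T_k\le D_k^2/2\le t_k^2/2$. So (2), (3) and (4) yield
$$w\ge k-\tfrac12t_k^2+\tfrac12\sum_{k<j\le n}e_j^2=n-\tfrac12t_n^2.$$
Finally, (3) gives $t_j^2\le2j$, hence $e_j^2\ge1/(2j)$. Taking $n=\lfloor S^2/(2c)\rfloor$ proves the last bound. ∎

**Corollary 4.** *For $f(x)=b-x$ and every $N$, Ahrens' strips are optimal among all layouts, and*
$$\alpha_N(f)=\frac{2N}{t_N^2}=1+\frac{\log N}{4N}+O\Bigl(\frac1N\Bigr).$$

*Proof.* Put $t=S/\sqrt c$. Here $S^2=2A_f$, so $w=N-t^2/2$ and the rejection constant is $2N/t^2$. Theorem 3 with $n=N$ excludes $t>t_N$. For $[a,b]=[0,t_N]$ and $c=1$, Ahrens' points are $p_i=t_N-t_{N-i}$, so $t=t_N$ is attained. By (3), $t_j^2=2j-O(\log j)$, and inserting this into (3) gives the expansion. ∎

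The logarithm comes from the geometry, since equal weights alone do not force it. To see this, let $N=2^k-1$ and $f(x)=N-x$ on $[0,N]$. For $2^i\le j<2^{i+1}$ and $0\le i<k$, take the function equal to $2^{k-1-i}$ on $(j-2^i,j]$ and zero elsewhere. These $N$ functions have equal integrals. On $(n-1,n]$, with $2^i\le n<2^{i+1}$, their sum is
$$2^{k-1-i}(2^{i+1}-n)+n(2^{k-1-i}-1)=N+1-n.$$
This is a hat with rejection constant $1+1/N$. By Corollary 4, for large $N$ its pieces cannot be stacked as rigid rectangles.

## 3 The optimal constant

We call $f$ *regular* if it satisfies the assumptions of Section 2 and there is a finite set $Z\supseteq\{a,b\}$ with two properties:

- $f'$ is continuous and negative outside $Z$.
- On each side of each $z\in Z$ we have $-f'(x)\sim C|x-z|^{\beta-1}$ as $x\to z$, where $C>0$ and the *exponent* $\beta>0$ may depend on $z$ and on the side.

**Theorem 5.** *For regular $f$,*
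$$\alpha_N(f)=1+(\kappa+o(1))\frac{\log N}{N},\qquad\text{where}\quad\kappa=\liminf_{|I|\to0}\frac{S(I)^2}{8\,T(I)}\in[0,\tfrac14].$$

*Proof.* **Step 1: locating the lower limit.** Let $\kappa_z$ be the same lower limit, taken over intervals containing $z$. For $z\notin Z$ it equals $1/4$. For $I=[u,v]\ni z$ put
$$\xi=S([u,z]),\quad\zeta=S([z,v]),\quad W=v-u,\quad H=f(u)-f(v).$$
Let $\beta_-$ and $\beta_+$ be the exponents to the left and right of $z$; both are 1 if $z\notin Z$. The set $\Delta(I)$ consists of $\Delta([u,z])$, $\Delta([z,v])$ and a rectangle with sides $z-u$ and $f(z)-f(v)$. Integrating the power laws shows that, as $I$ shrinks,
$$T(I)\sim P(\xi,\zeta)=\frac{\beta_-+1}{4\beta_-}\,\xi^2+K\xi^\mu\zeta^\nu+\frac{\beta_++1}{4}\,\zeta^2,\tag{5}$$
where $K>0$, $\mu=2/(\beta_-+1)$ and $\nu=2\beta_+/(\beta_++1)$. At an endpoint only one term is present. The same power laws give, for the partial derivatives of $P$,
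$$H/\sigma(u)\sim P_\xi\quad(\xi>0),\qquad W\sigma(v)\sim P_\zeta\quad(\zeta>0).\tag{6}$$

We claim that $\kappa=\min_z\kappa_z$. By compactness it suffices to examine intervals $[u,v]$ that tend to a point $z$ without containing it. Suppose they lie to the right of $z$. The mean of $\sigma$ over $[u,x]$ is then at least $(1-o(1))\min\{1,2/(\beta_++1)\}\,\sigma(x)$. Arguing as for (4),
$$\frac{S(I)^2}{8T(I)}\ge\min\Bigl\{\frac14,\frac1{2(\beta_++1)}\Bigr\}-o(1).$$
By (5), the second number is the limit along the intervals $[z,v]$, so it is at least $\kappa_z$. Exchanging the axes, which preserves $S$ and $T$, handles intervals to the left. This proves the claim.

Fix $z$ with $\kappa_z=\kappa$, and choose a ray from the origin in the $(\xi,\zeta)$-quadrant as follows.

- If $z$ is an endpoint or $\mu+\nu>2$, the middle term of (5) is absent or negligible. Take the available axis with the larger coefficient.
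- If $\mu+\nu=2$, take a ray maximizing $P/(\xi+\zeta)^2$. If it is not an axis, maximality and Euler's identity give $P_\xi=P_\zeta=2P/(\xi+\zeta)$ on it.
- If $\mu+\nu<2$, then $\kappa=0$. Take the diagonal.

In each case, as we approach the origin along the ray,
$$\frac{P}{2P_\xi^2}\to\kappa\quad\text{if }\xi>0,\qquad\frac{P}{2P_\zeta^2}\to\kappa\quad\text{if }\zeta>0.\tag{7}$$

**Step 2: construction.** Fix a small interval $I_0=[u_0,v_0]$ on the ray and a large number $M$. Cover the part of $G$ with $x\le u_0$ by vertical strips. Cover the remaining part with $y\le f(v_0)$ by horizontal strips. In each run, cut the last strip short. By Theorem 1 the waste so far is $O(1)$ as $c\to0$, and $\Delta(I_0)$ remains.

From the current triangle $\Delta([u,v])$ remove either a strip of height $H$ and width $c/H$ on the left, or a strip of width $W$ and height $c/W$ at the bottom. In both cases a curved triangle remains. If the ray is an axis, always shorten the non-zero coordinate. Otherwise remove on the left exactly when $\xi/\zeta$ exceeds its value on the ray. Stop when $T\le Mc$.

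Suppose we are on the chosen axis, or that $\xi/\zeta$ is within a factor 2 of its value on the ray. Then (5), (6) and the power laws give $WH\asymp T$ and
$$(z-u)H\asymp\xi P_\xi\asymp T\quad(\xi>0),\qquad(f(z)-f(v))W\asymp\zeta P_\zeta\asymp T\quad(\zeta>0).$$
So a removal changes $z-u$ or $f(z)-f(v)$, and hence $\xi$ or $\zeta$, by a relative amount $O(c/T)=O(1/M)$. By induction the process never passes $z$. If the ray is not an axis, $\xi/\zeta$ stays within a factor $1+O(1/M)$ of its target.

In the rest of this step, $\epsilon$ stands for errors that can be made uniformly as small as we wish by the choice of $I_0$ and $M$. The area of a removed strip outside $G$ is
$$(1+\epsilon)\frac{c^2\sigma(u)^2}{2H^2}\quad\text{(left)},\qquad(1+\epsilon)\frac{c^2}{2W^2\sigma(v)^2}\quad\text{(bottom)}.$$
By (5)–(7), both equal $(\kappa+\epsilon)c^2/T$. Each removal lowers $T$ by $(1+\epsilon)c$. Summing from $T(I_0)$ down to $Mc$ gives waste $(\kappa+\epsilon)\log(1/c)+O(1)$. The last triangle has $WH=O(Mc)$, so Theorem 1 covers it with waste $O(1)$.

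**Step 3: lower bound.** We may assume $\kappa>0$ and $w\le\log(1/c)$. Let $0<\kappa'<\kappa$. Choose $0<\delta<S([a,b])$ such that $S(I)\le\delta$ implies $T(I)\le S(I)^2/(8\kappa')$. Define $s_j$ and $D_k$ as in the proof of Theorem 3, and put
$$\theta=\sqrt{8\kappa'c},\qquad n=\lfloor\delta^2/\theta^2\rfloor,\qquad\Lambda=\sum_{j\le n}\frac1j\sim\log\frac1c.$$
If $D_k\le\delta$, then (2) gives $D_k^2\ge\theta^2(k-w)$. If $D_k>\delta$ and $k\le n$, then $D_k\ge\theta\sqrt k$. Thus $D_k\ge\theta(\sqrt k-\sqrt w)$ for all $k\le n$. Summation by parts gives
$$\sum_{j\le n}\frac{s_j}{\sqrt j}\ge\theta\sum_{j\le n}\frac{\sqrt j-\sqrt{j-1}}{\sqrt j}-\theta\sqrt w\ge\theta\Bigl(\frac\Lambda2-\sqrt w\Bigr).$$
By the Cauchy–Schwarz inequality,
$$\sum_js_j^2\ge(2\kappa'+o(1))\,c\log(1/c).\tag{8}$$

Recall that $s_j\le\sqrt c$. Given $\eta>0$, regularity provides an $M$ with the following property for small $c$. On every $I_j$ at $S$-distance at least $M\sqrt c$ from $Z$, we have $\min\sigma^2\ge(1-\eta)\max\sigma^2$, and hence $\rho(I_j)\ge(1-\eta)s_j^2/2$. The other intervals have total $S$-length $O(\sqrt c)$, so they contribute $O(c)$ to (8). Now (2) with $k=0$ gives
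$$w\ge((1-\eta)\kappa'+o(1))\log(1/c).$$
Let $\eta\to0$ and $\kappa'\to\kappa$. ∎

**Corollary 6.** *Let $f$ be regular, with exponents $\beta_a$ and $\beta_b$ at the endpoints. The coefficient of $\log N/N$ in the rejection constant is*
$$\kappa_b=\frac{\beta_b}{2(\beta_b+1)}\ \text{ for the Ahrens algorithm},\qquad\kappa_a=\frac1{2(\beta_a+1)}\ \text{ for the ziggurat}.$$
*If $Z=\{a,b\}$, the optimal coefficient is $\min\{\kappa_a,\kappa_b,1/4\}$.*

*Proof.* Along an axis, (7) holds with $\kappa_z$ in place of $\kappa$ for either endpoint $z$, whether or not $\kappa_z$ is minimal. Step 2 then evaluates the waste of Ahrens' strips for $z=b$ and of the ziggurat for $z=a$; no strip needs to be cut short. The values and the last statement follow from Step 1. ∎

Table 1 gives examples, in the last two of which both classical algorithms are beaten. For the last row, (5) at the corner reads $P=\xi^2/2+s\xi\zeta+\zeta^2/2$.

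| $f$ on $[0,1]$ | Ahrens | ziggurat | best layout |
|---|---|---|---|
| $1-x$ | 1/4 | 1/4 | 1/4 |
| $\sqrt{1-x}$ | 1/6 | 1/4 | 1/6 |
| $1-x^2$ | 1/4 | 1/6 | 1/6 |
| $(1-\sqrt x)^2$ | 1/3 | 1/3 | 1/4 |
| slope $-1$, then slope $-s^2$, with $s>1$ and $f(1)=0$ | 1/4 | 1/4 | $1/(2+2s)$ |

Table 1: Coefficient of $\log N/N$ in the rejection constant.

The ziggurat is mostly used for two densities with unbounded support. Its base rectangle and the tail beyond it then together have area $c$ [8].

**Corollary 7.** *On $[0,\infty)$, let $f(x)=e^{-x^2/2}$ and $\kappa=1/6$, or $f(x)=e^{-x}$ and $\kappa=1/4$. Suppose that $N$ non-overlapping axis-parallel rectangles of area at most $c$ cover $G$, except for a tail $x>r$ of area at most $c$. Then, as $c\to0$,*
$$N-A_f/c\ge(\kappa-o(1))\log(1/c).$$
*The ziggurat attains this bound asymptotically.*

*Proof.* Put $w=N-A_f/c$ and assume $w\le\log(1/c)$. Decrease $r$ until the tail has area exactly $c$. Then $rf(r)=O(c\log(1/c))$. Apply the proof of Lemma 2 to the part of $G$ above level $f(r)$, measuring covered area within $G\cap\{x\le r\}$. This gives
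$$c(w+1)\ge\sum_j\rho(I_j),\qquad kc\le T_k+rf(r)+c(w+1)=T_k+O(c\log(1/c)).$$
These two inequalities suffice in place of (2) in Step 3. An interval of small $S$-length lies in $[0,2]$ or in $[1,\infty)$. On $[0,2]$, the estimates for $T$ and $\rho$ needed in Step 3 are those for the regular function $f-f(2)$, whose constant is $\kappa$. On $[1,\infty)$ they follow from (4), because $f$ is convex there. This proves the lower bound.

The ziggurat has $r=O(\log(1/c))$. By Theorem 1, its strips longer than a fixed $v_0>0$ have total waste $O(\log\log(1/c))$. Step 2 with $z=0$ accounts for the others. ∎

## 4 Arbitrary monotone densities

Without smoothness, a single strip can waste almost the whole bounding box of its piece of the graph, rather than half of it. We recover the factor $1/2$ by averaging over the level at which the strips change direction. The tool is the classical mean-square argument from uniform distribution theory [6].

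**Theorem 8.** *Fix $B\ge2$. Over all non-increasing quasi-densities with $f(a)(b-a)\le BA_f$,*
$$\sup_f\alpha_N(f)=1+\Bigl(\frac14+o(1)\Bigr)\frac{\log N}{N}.$$

*Proof.* Corollary 4 gives the lower bound. For the upper bound, scale so that $[a,b]=[0,\frac12]$ and $f(a)=\frac12$. Replace $f$ by a decreasing homeomorphism of $[0,1]$ that lies above it and has at most $c$ more area. This costs at most one unit of waste.

Let $g=f^{-1}$, extended by 1 to the left of $[0,1]$ and by 0 to the right. Put $y_1=1/(8B)$. From $1/(4B)\le A_f\le y_1+g(y_1)$ we get $g(y_1)\ge y_1$.

**The layouts.** For $y\in[0,y_1]$, cover the part of $G$ below level $y$ by horizontal strips, cutting the last one short. By Theorem 1 their waste is at most $\log(1/y_1)+1$. Cover the rest by Ahrens' strips for $f-y$.

For $y<t\le1$, let $\omega(y,t)=p_{i+1}-g(t)$, where $p_i\le g(t)<p_{i+1}$. Put $\varphi=(t-y)\omega/c$, which lies in $[0,1]$. The waste of the vertical strips is
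$$\frac1c\int_y^1\omega\,dt=\int_y^1\frac{\varphi(y,t)}{t-y}\,dt.\tag{9}$$
We shall bound the integral of (9) over $y\in[0,y_1]$.

Fix a small $\eta>0$. Choose a real trigonometric polynomial $Q(x)=\sum q_ke^{2\pi ikx}$ with $q_0\le\frac12+3\eta$ and
$$Q(x)\ge1-\{x+r\}\quad\text{whenever }|r|\le\eta,$$
where braces denote the fractional part. Then choose $0<\epsilon<1$ with $2\sqrt\epsilon\sum|q_k|\le\eta$. Constants below depend only on $\eta$ and $B$.

Tile the half-plane $t>y$ by the maximal dyadic squares on which $t-y\ge\ell/\eta$, where $\ell$ is the side of the square. By maximality, $t-y\le6\ell/\eta$ on each square. For $t\in[0,1]$, let $h(t)$ be the unique $h>0$ with
$$h\cdot\bigl(g(t-h)-g(t+h)\bigr)=c.$$
Inclusion of intervals shows that $h(t)\le h(y)+|t-y|$. Call a pair $(y,t)$ *good* if $h(t)<\epsilon\ell$, where $\ell$ is the side of its square.

**Three bounded contributions.**

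(i) The levels $t<y+h(y)$ contribute at most 2 to (9). Indeed, the area wasted at these levels is at most $h(y)\bigl(g(y)-g(y+h(y))\bigr)\le c$, plus part of the last strip.

(ii) We have $\int_{\mathbb R}(g(y-H)-g(y+H))\,dy=2H$. By Markov's inequality, the set of $y$ with $h(y)\le H$ has measure at most $2H^2/c$. So the pairs with $h(y)\le t-y\le\sqrt c$ contribute at most $\int_0^{\sqrt c}(2H/c)\,dH=1$ to the double integral.

(iii) If $t-y\ge h(y)$ and the pair is not good, then $h(t)/2\le t-y\le6h(t)/(\epsilon\eta)$. Integrating first over $y$, we see that these pairs contribute at most $\log(12/(\epsilon\eta))$.

**The good pairs.** Consider one square $Y\times J$ of side $\ell$. Replace $J$ by $J\cap[0,1]$, and put $\tau=\max J$ and $J'=\{t\in J:h(t)<\epsilon\ell\}$.

Fix $y\in Y\cap[0,y_1]$ and truncate the vertical strips at level $\tau$. Let $\Psi(x)$ be a primitive of their truncated height divided by $c$. Strips starting in $x\ge g(\tau)$ are not truncated, so we can choose $\Psi$ to be an integer at every $p_i\ge g(\tau)$. For $t\in J$ we then have
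$$\varphi(y,t)\le\Psi(p_{i+1})-\Psi(g(t))=1-\{\Psi(g(t))\}.$$
Let $\Phi_y(x)=c^{-1}\int_0^x(f-y)$. On $g(J)$, the difference $\Psi-\Phi_y$ varies by at most $c^{-1}\int_J\omega\,dt\le\eta$. Hence $\varphi(y,t)\le Q\bigl(\psi(y)+\Phi_y(g(t))\bigr)$ for some $\psi(y)$ independent of $t$. Therefore
$$\int_{J'}\varphi\,dt\le q_0\ell+\sum_{k\ne0}|q_k|\,|E_k(y)|,\qquad E_k(y)=\int_{J'}e^{2\pi ik\Phi_y(g(t))}\,dt.$$
As $\Phi_y(x)$ is linear in $y$ with slope $-x/c$, we have for $k\ne0$
$$\int_Y|E_k|^2dy\le\int_{J'}\int_{J'}\min\Bigl\{\ell,\frac{c}{|g(t)-g(t')|}\Bigr\}\,dt'\,dt.\tag{10}$$

For fixed $t$, the points $t'$ with $|g(t)-g(t')|\le c/(2\epsilon\ell)$ form an interval. If this interval contains $[t'-\epsilon\ell,t'+\epsilon\ell]$, then $h(t')\ge\epsilon\ell$. So it meets $J'$ in a set of measure at most $2\epsilon\ell$. For all other $t'$, the integrand in (10) is at most $2\epsilon\ell$. Thus (10) is at most $4\epsilon\ell^3$, and $\int_Y|E_k|\,dy\le2\sqrt\epsilon\,\ell^2$.

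It follows that the integral of $\varphi$ over the good pairs of the square is at most $(\frac12+4\eta)\ell^2$. On the square, $t-y$ varies by a factor of at most $1+2\eta$. So these pairs contribute at most $(\frac12+4\eta)(1+2\eta)$ times the integral of $1/(t-y)$ over the whole square.

**Summation.** By (i)–(iii), it remains to sum over the squares that meet $\{0\le y\le y_1,\ \sqrt c\le t-y\le1\}$. With $H=t-y$, they lie in the set
$$\sqrt c/6\le H\le6,\qquad-H\le y\le y_1+H.$$
The integral of $1/H$ over this set is $\frac12y_1\log(1/c)+O(1)$. Hence for some $y\in[0,y_1]$ the waste is at most
$$(\tfrac14+2\eta)(1+2\eta)\log(1/c)+O(1),$$
uniformly in $f$. As $\eta$ is arbitrary, the theorem follows. ∎

## 5 Conclusions

The logarithm in Hörmann's bound cannot in general be removed by rearranging non-overlapping axis-parallel rectangles. For the linear density vanishing at $b$, rearranging gains nothing at any table size. For regular densities, the best coefficient of $\log N/N$ is determined by the shape of the graph near a single point, and it is reached by strips that close in on that point. The Ahrens algorithm and the ziggurat are the cases in which this point is the right or the left endpoint. For general monotone densities with $f(a)(b-a)\le BA_f$, one change of direction lowers the guaranteed coefficient from 1 to $1/4$, which is best possible for $B\ge2$. These results concern the rejection constant only; we have not studied squeezes or set-up time.
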